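# No Spurious Stationary Points in PSF Unmixing: Global Convergence at Any Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares estimation of the amplitudes and point spread function (PSF) shapes of a mixture of spikes with known support is studied. Existing guarantees hold in a region of strong convexity around the solution, which can vanish as the dynamic range grows. A global guarantee is established here. Under a separation condition involving neither the amplitudes nor the number of spikes, the ground truth is the only stationary point of the noiseless loss, and a damped Gauss–Newton method converges linearly from every initialization. Both properties are stable to noise. For Lorentz PSFs with widths constrained to be at most $h$, a separation of $8h$ suffices, whereas a separation of $h/3$ does not.

## I. Introduction

In PSF unmixing, several groups of spikes are each blurred by their own kernel, and only the sum is observed. In laser-induced breakdown spectroscopy, for instance, each group is a chemical species. Its emission wavelengths are tabulated, but its line width and intensities must be estimated.

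Convex methods can handle an unknown PSF that belongs to a known subspace [4]. Non-convex methods scale better, and are usually analyzed on a *strong basin of attraction*, a neighborhood of the solution on which the loss is strongly convex [5]. When the PSF is known, preconditioning gives local rates that do not depend on the dynamic range [6].

Michelena, Ferreira Da Costa and Picheral [1] introduced the model considered here, with known support and PSFs on a manifold. Their main theorem bounds the radius of the strong basin from below through coherence functions. They later treated noise and variable projection [2], and general separable models [3]. All three guarantees are local. They require an initial point close to the unknown solution, and do not supply one.

### A. Contributions and Organization of the Paper

We replace the ball of [1, Theorem 1] by the whole feasible set, for the same loss. Theorem 1 does so under a coherence condition free of amplitudes, and verifies that condition for a class containing the Lorentz, Gaussian and $u$-Laplace kernels. Theorem 2 gives explicit separation and sampling conditions for Lorentz PSFs. Proposition 3 shows that this separation is optimal up to a constant factor. It also shows that no strong convexity argument, joint or projected, can give these results.

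Using the direction of the solution in place of the Hessian is a known idea, found in tangential cone conditions [7] and in phase retrieval [8]. Pinilla and Egiazarian [9] use it to obtain uniqueness, stability and linear convergence for blind deconvolution with a random subspace, around a spectral estimate. Our coherence sums are adapted from [1]. The new ingredient is a factorization of the residual that removes the amplitudes from the analysis and reduces it to a total positivity property [10] of a single PSF.

Section II states the results. Section III proves Theorem 1, Section IV treats Lorentz PSFs, and Section V concludes.

### B. Problem Formulation

Let $\Theta$ be a compact interval of length at most $h>0$. The PSFs $g(\theta,t)$ are even in $t$ and of class $\mathcal C^2$ in $\theta\in\Theta$, and $\partial_a$ denotes the $a$-th derivative in $\theta$.

The known locations $t_1<\dots<t_L$ lie in $I=[-T/2,T/2]$ and have minimal separation $\Delta$. They are split into $p$ known groups. For $v\in\mathbb R^p$, the vector $\bar v\in\mathbb R^L$ assigns to each spike the entry of its group. For $\eta\in\mathbb R^L$, the subvector of group $i$ is $\eta_{(i)}$. Unlabeled norms are Euclidean or spectral, and $\odot$ is the entrywise product.

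Samples are taken at $u_s=-T/2+(s-1)\tau$, where $\tau=T/(N-1)$. Let
$$\mathbf g_k(\theta)=\sqrt\tau\,[g(\theta,u_s-t_k)]_{s=1}^N .$$
The factor $\sqrt\tau$ only rescales the loss of [1]. For $\theta\in\Theta^p$, let $G_a(\theta)$ be the matrix with columns $\partial_a\mathbf g_k(\bar\theta_k)$. Given $x=G_0(\theta^\star)\eta^\star+w$, where $w$ is noise, we consider
$$\min_{\theta\in\Omega,\ \eta\in\mathbb R^L}\ \mathcal L(\theta,\eta)=\tfrac12\|G_0(\theta)\eta-x\|^2. \tag{1}$$
Here $\Omega\subseteq\Theta^p$ is a *box*, that is, a product of compact intervals. The projected loss of [2], [3] is $F(\theta)=\min_\eta\mathcal L(\theta,\eta)$.

## II. Main Results

### A. Global Basins of Attraction

A direction $d=(d_\theta,d_\eta)$ is *feasible* at $(\theta,\eta)$ if $\theta+d_\theta\in\Omega$. The point is *stationary* if $\langle\nabla\mathcal L,d\rangle\ge0$ for all feasible $d$. With $J$ the Jacobian of $G_0(\theta)\eta$, the damped Gauss–Newton iteration is
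$$(\theta,\eta)\leftarrow(\theta,\eta)+\alpha d,\qquad d\in\operatorname*{argmin}_{d\text{ feasible}}\|G_0(\theta)\eta-x+Jd\|. \tag{2}$$

Let $A(\theta)=[G_0(\theta),\,hG_1(\theta)]$. The error and the noise level are measured by
$$\mathcal E^2=\|\eta-\eta^\star\|^2+\sum_{i=1}^p\|\eta^\star_{(i)}\|^2\frac{(\theta_i-\theta_i^\star)^2}{h^2},\qquad \nu=\max_{\theta\in\Omega}\|A(\theta)^\top w\|.$$

**Definition.** Let $0<\xi\le\gamma$ and $\kappa=\gamma/\xi$. A box $\Omega$ is a *global basin with constants $(\xi,\gamma)$* if the following hold for all $\theta^\star\in\Omega$, $\eta^\star\in\mathbb R^L$ and $w\in\mathbb R^N$.

- **(G1)** The sublevel sets of (1) are compact, and every stationary point satisfies $\mathcal E\le2\nu/\xi$.
- **(G2)** If $5\sqrt\gamma\,\|w\|<\xi\min_i\|\eta^\star_{(i)}\|$, then (1) has exactly one stationary point.
- **(G3)** For $0<\alpha\le1/(4\kappa^3)$ and every initialization in $\Omega\times\mathbb R^L$, the iterates of (2) satisfy
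$$\mathcal E_n\le4\kappa\Big(1-\frac{\alpha}{4\kappa^2}\Big)^n\mathcal E_0+\frac{10\kappa^3\nu}{\xi}.$$

Suppose that $w=0$ and that no group vanishes identically. Then any descent method whose accumulation points are stationary converges to $(\theta^\star,\eta^\star)$ from any starting point. The same is true for $F$, whose stationary points lift to those of $\mathcal L$.

### B. Coherence and Contrast Functions

Interactions between distinct spikes are measured by the *coherence*
$$\mu(\delta)=\sum_{a,b=0}^2h^{a+b}\sup_{\substack{\theta,\theta'\in\Theta\\|t_k-t_l|\ge\delta}}\big|\partial_a\mathbf g_k(\theta)^\top\partial_b\mathbf g_l(\theta')\big|,\qquad \mathcal C(\Delta)=2\sum_{m\ge1}\mu(m\Delta),$$
with $\sup\emptyset=0$.

A single spike is described by $K_k(\theta,\theta')=\mathbf g_k(\theta)^\top\mathbf g_k(\theta')$. When these functions are positive on $\Theta^2$, define the *contrast* $c$ and the slope $\beta$ by
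$$c=\min_{k,\theta,\theta'}\min\big\{K_k(\theta,\theta'),\ h^2K_k(\theta,\theta)\,\partial_\theta\partial_{\theta'}\log K_k(\theta,\theta')\big\},\qquad \beta=\max_k\frac{h\max|\partial_\theta K_k|}{\min K_k}.$$
Finally, set
$$c_-=\frac{c}{(1+\beta)^2(1+2\beta)},\qquad c_+=\max_{k,\ \theta,\ a\le2}h^{2a}\|\partial_a\mathbf g_k(\theta)\|^2 .$$

We call $g$ a *broadening family* if:

- $g>0$, and $g$ and $\partial_1g$ are jointly continuous;
- $|\partial_ag(\theta,t)|\le C(1+|t|)^{-q}$ for $a\le2$ and some $C>0$, $q>1$;
- the score $\ell(\theta,t)=\partial_1g(\theta,t)/g(\theta,t)$ is strictly increasing in $|t|$.

For $\Theta\subset(0,\infty)$, the Lorentz kernel $\theta/(\pi(\theta^2+t^2))$ qualifies, with score $1/\theta-2\theta/(\theta^2+t^2)$. So does the $u$-Laplace kernel $\exp(-|t/\theta|^u)$ of [2] for every $u>0$, with score $u|t|^u/\theta^{u+1}$. The case $u=2$ is the Gaussian.

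### C. Main Result Statement

**Theorem 1.** *Let $\gamma=2(c_++\mathcal C(\Delta))$.*

*(a) If the $K_k$ are positive and $\mathcal C(\Delta)<c_-$, then $\Theta^p$ is a global basin with constants $(c_--\mathcal C(\Delta),\,\gamma)$.*

*(b) Let $g$ be a broadening family and $\tau_0>0$. There exist $\Delta_0,\xi_0,\gamma_0$, depending only on $g,\Theta,h,\tau_0$, such that $\Theta^p$ is a global basin with constants $(\xi_0,\gamma_0)$ whenever $\Delta\ge\Delta_0$ and $\tau\le\tau_0\le T/6$.*

*(c) For any $g$ and any $\Delta>0$, suppose that $A(\theta^\circ)$ has full column rank, with least singular value $\sigma$. Then*
$$\big\{\theta\in\Theta^p:\ \|\theta-\theta^\circ\|_\infty\le h\sigma/(3\sqrt\gamma)\big\}$$
*is a global basin with constants $(2\sigma^2/9,\,\gamma)$.*

The hypothesis of (a) does not involve the ground truth, so it can be checked beforehand. In (b), the separation and the rate are independent of $p$, $L$, $N$ and the amplitudes. Part (c), with $\theta^\circ=\theta^\star$, covers poorly separated supports. Its radius in $\theta$ is independent of $\eta^\star$, and its radius in $\eta$ is infinite.

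**Theorem 2.** *Let $g$ be the Lorentz kernel and $\Theta=[h/R,h]$ with $R>1$. Assume that every $t_k$ is at distance at least $8h$ from the endpoints of $I$, and that*
$$\Delta\ge8h,\qquad \tau\le\frac{h}{R(3+\log R)}.$$
*Then $\Theta^p$ is a global basin with constants $\xi=1/(600h)$ and $\gamma=2R^5/h$.*

In both theorems, random noise with $\mathbb E[ww^\top]\preceq\varsigma^2\,\mathrm{Id}$ satisfies
$$\mathbb E[\nu^2]\le4\gamma L\varsigma^2. \tag{3}$$
The bounds in (G1) and (G3) therefore involve $\varsigma\sqrt L$ rather than the total noise norm $\varsigma\sqrt N$.

For comparison, the hypothesis $r^\star<c_-^\star$ of [1] is restrictive even locally. In the notation of that paper, positive amplitudes give $r^\star\ge2\eta^\star_{i,\max}\mu_{0,1}$ and $c^\star_-\le\frac12\eta^\star_{i,\min}\sqrt{\mu_{0,0}\mu_{1,1}}$, with coherences evaluated at $(\theta_i^\star,\theta_i^\star,0)$. The hypothesis thus forces $\mu_{0,1}/\sqrt{\mu_{0,0}\mu_{1,1}}<1/4$. For the Lorentz kernel, this ratio tends to $1/\sqrt2$ as $\tau\to0$ and $T\to\infty$, whatever the separation.

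**Proposition 3.** *Take the Lorentz kernel, $p=L=2$, $w=0$, $(t_1,t_2)=(0,\Delta)$ and $\Omega=[h/R,h]^2$ with $R\ge3$. The following hold for all sufficiently large $T$ and small $\tau$.*

*(a) If $\Delta\le h/3$, some ground truth with nonzero amplitudes produces a stationary point with positive loss.*

*(b) If $\Delta\le c_0h$, where $c_0>0$ is absolute, some ground truth with $\eta^\star=(1,1)$ produces a local minimizer with positive loss.*

*(c) Fix $\Delta\ge8h$ and $\theta^\star$ in the interior of $\Omega$, and let $\eta^\star=(1,\epsilon)$. As $\epsilon\to0$, each of $\nabla^2\mathcal L$ and $\nabla^2F$ fails to be positive definite at some point within distance $O(\epsilon)$ of the ground truth.*

By (c), the strong basins studied in [1]–[3] have vanishing radius on instances where Theorem 2 gives global convergence at a fixed rate.

## III. Proof of Theorem 1

### A. A Criterion Free of Amplitudes

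For $\theta,\theta'\in\Omega$, write $\delta=\theta-\theta'$, $A=A(\theta)$ and
$$B=\Big[G_0(\theta'),\ h\int_0^1G_1(\theta'+r\delta)\,dr\Big].$$
The proof rests on two exact identities:
$$G_0(\theta)\eta-G_0(\theta')\eta'=Bz,\qquad z=(\eta-\eta',\ \eta\odot\bar\delta/h), \tag{4}$$
$$Jd=A\,(d_\eta,\ \eta\odot\bar d_\theta/h). \tag{5}$$
Identity (4) is the splitting $G_0(\theta')(\eta-\eta')+(G_0(\theta)-G_0(\theta'))\eta$. Both identities weight the shape increment by the *current* amplitudes $\eta$, and neither $A$ nor $B$ contains an amplitude.

**Lemma 4.** *A box $\Omega$ is a global basin with constants $(\xi,\gamma)$, where $\xi>0$, under the following two conditions.*

**(H1)** *$h^{2a}\|G_a(\theta)\|^2\le\gamma/2$ for all $\theta\in\Omega$ and $a\le2$.*

**(H2)** *For all $\theta,\theta'\in\Omega$, there is a matrix $W=\begin{bmatrix}*&*\\0&\lambda\,\mathrm{Id}_L\end{bmatrix}$ with $\lambda>0$ and $\|W\|\le1$ such that $\langle AWz,Bz\rangle\ge\xi\|z\|^2$ for all $z\in\mathbb R^{2L}$.*

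*Proof.* By (H1), the matrices $A$, $B$ and $[hG_1,h^2G_2]$ have norm at most $\sqrt\gamma$. Integrating along a segment gives
$$\|A(\theta)-A(\theta')\|\le\sqrt\gamma\,\|\delta\|_\infty/h. \tag{6}$$
By (H2) and Cauchy–Schwarz, $\xi\le\gamma$, and both $\|AWz\|$ and $\|Bz\|$ are at least $\xi\|z\|/\sqrt\gamma$. Hence $W$ is invertible, and since $\|W\|\le1$,
$$\sigma_{\min}(A)\ge\xi/\sqrt\gamma,\qquad\sigma_{\min}(B)\ge\xi/\sqrt\gamma. \tag{7}$$

Let $z$ be as in (4). The lower half of $Wz$ is $\lambda\,\eta\odot\bar\delta/h$ with $\lambda\le1$, so (5) shows that
$$-AWz=Jd\quad\text{for a feasible $d$ with } d_\theta=\lambda(\theta'-\theta). \tag{8}$$
Moreover, $z$ differs from $z'=(\eta-\eta',\ \eta'\odot\bar\delta/h)$ by a vector of norm at most $\|\eta-\eta'\|$. Therefore
$$\tfrac12\|z'\|\le\|z\|\le2\|z'\|. \tag{9}$$
When $(\theta',\eta')$ is the ground truth, $\|z'\|=\mathcal E$.

*Property (G1).* Take $(\theta',\eta')=(\theta^\star,\eta^\star)$, so that the residual is $Bz-w$. Compactness of the sublevel sets follows from (7). At a stationary point, (8) gives $\langle AWz,Bz-w\rangle\le0$, and thus
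$$\xi\|z\|^2\le\langle AWz,w\rangle\le\nu\|z\|. \tag{10}$$
Hence $\|z\|\le\nu/\xi$, and (9) concludes.

*Property (G2).* Now let $(\theta',\eta')$ be a global minimizer, and put $w'=x-G_0(\theta')\eta'$, so that $\|w'\|\le\|w\|$. Applying (10) to this minimizer and using $\nu\le\sqrt\gamma\|w\|$ gives
$$m':=\min_i\|\eta'_{(i)}\|\ge\min_i\|\eta^\star_{(i)}\|-\sqrt\gamma\|w\|/\xi>4\sqrt\gamma\|w\|/\xi.$$

Let $(\theta,\eta)$ be any stationary point and $\rho=\|\delta\|_\infty/h$. Its residual is $Bz-w'$, so $\xi\|z\|^2\le\langle A(\theta)Wz,w'\rangle$ as in (10). Stationarity of $(\theta',\eta')$ gives $G_0(\theta')^\top w'=0$ and $\langle G_1(\theta')(\eta'\odot\bar\delta),w'\rangle\le0$. Consequently,
$$\langle A(\theta')Wz,w'\rangle\le\lambda\big\langle G_1(\theta')((\eta-\eta')\odot\bar\delta),w'\big\rangle\le\sqrt\gamma\,\rho\|z\|\|w\|.$$
Together with (6), this yields $\xi\|z\|^2\le2\sqrt\gamma\rho\|z\|\|w\|$. By (9), $\rho m'\le2\|z\|$, so
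$$\big(\xi-4\sqrt\gamma\|w\|/m'\big)\|z\|^2\le0 .$$
Thus $z=0$ and $\rho=0$, and the two points coincide.

*Property (G3).* Return to $(\theta',\eta')=(\theta^\star,\eta^\star)$ and let $e=Bz$. The set $\{Jd:d\text{ feasible}\}$ is a closed convex polyhedron that contains $0$ and lies in the range of $A$. Let $\Pi$ be the projection onto this set, and $P$ the orthogonal projector onto the range of $A$.

The direction in (2) satisfies $Jd=\Pi(w-e)=\Pi(Pw-e)$. By (7), $\|Pw\|\le\bar\nu:=\sqrt\gamma\,\nu/\xi$. Since $\Pi$ is non-expansive,
$$\|Jd-\Pi(-e)\|\le\bar\nu,\qquad\|Jd\|\le\|e\|+\bar\nu .$$
By (8), the polyhedron contains $-AWz/\kappa$. Hence
$$\|e+\Pi(-e)\|^2\le\|Bz-AWz/\kappa\|^2\le\|e\|^2-\frac{\xi^2}{\gamma}\|z\|^2\le(1-\kappa^{-2})\|e\|^2,$$
and so $\|e+Jd\|\le\big(1-\frac1{2\kappa^2}\big)\|e\|+\bar\nu$.

By Taylor's formula, the next value of $e$ is $e^+=(1-\alpha)e+\alpha(e+Jd)+\alpha^2\phi$, where
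$$\phi=\int_0^1\big[G_1(\bar d_\theta\odot d_\eta)+(1-r)\,G_2(\bar d_\theta\odot\bar d_\theta\odot\eta)\big]\,dr$$
and the matrices $G_1,G_2$ are evaluated at $\theta+r\alpha d_\theta$. As $\|d_\theta\|_\infty\le h$, (5) and (7) give
$$\|\phi\|\le\sqrt\gamma\,\|(d_\eta,\ \eta\odot\bar d_\theta/h)\|\le\kappa\|Jd\|.$$
For $\alpha\le1/(4\kappa^3)$ we obtain
$$\|e^+\|\le\Big(1-\frac\alpha{2\kappa^2}+\kappa\alpha^2\Big)\|e\|+(\alpha+\kappa\alpha^2)\bar\nu\le\Big(1-\frac\alpha{4\kappa^2}\Big)\|e\|+\frac54\alpha\bar\nu .$$
Iterating gives $\|e_n\|\le(1-\frac{\alpha}{4\kappa^2})^n\|e_0\|+5\kappa^2\bar\nu$. Finally, (7) and (9) give $\frac{\xi}{2\sqrt\gamma}\mathcal E\le\|e\|\le2\sqrt\gamma\,\mathcal E$, which proves (G3). ∎

Condition (H1) also implies (3). Each of the $2L$ entries of $A(\theta)^\top w$ is a function $f$ of one variable, on an interval of length at most $h$. It satisfies $\mathbb E f^2\le\gamma\varsigma^2/2$ and $h^2\,\mathbb E(f')^2\le\gamma\varsigma^2/2$ pointwise. For any fixed $\theta_0$ in the interval, $\sup f^2\le2f(\theta_0)^2+2h\int(f')^2$. Thus $\mathbb E\sup f^2\le2\gamma\varsigma^2$, and summing over the entries gives (3).

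### B. Verification of the Criterion

Since $|t_k-t_l|\ge|k-l|\Delta$, the absolute row sums of $h^{2a}G_a^\top G_a$ are at most $c_++\mathcal C(\Delta)$. This proves (H1) on $\Theta^p$. It remains to check (H2).

*Part (a).* Group the coordinates of $z$ by spike, so that $A^\top B$ consists of $2\times2$ blocks. For $k\ne l$, the block $(k,l)$ has norm at most $\mu(|k-l|\Delta)$. By the Schur test, the off-diagonal part has norm at most $\mathcal C(\Delta)$.

Consider the $k$-th diagonal block $M$. Write $\theta,\theta'$ for the two shape parameters of this spike, $K=K_k$, and $\dot K$ for the derivative of $K$ in its first argument. For $\theta\neq\theta'$,
$$M=\begin{bmatrix}K(\theta,\theta')&h\,\dfrac{K(\theta,\theta)-K(\theta,\theta')}{\theta-\theta'}\\[3mm] h\dot K(\theta,\theta')&h^2\,\dfrac{\dot K(\theta,\theta)-\dot K(\theta,\theta')}{\theta-\theta'}\end{bmatrix}.$$
Its Schur complement is
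$$D=\frac{\det M}{M_{11}}=\frac{h^2K(\theta,\theta)}{\theta-\theta'}\left(\frac{\dot K(\theta,\theta)}{K(\theta,\theta)}-\frac{\dot K(\theta,\theta')}{K(\theta,\theta')}\right)\ge c,$$
by the mean value theorem. The bound extends to $\theta=\theta'$ by continuity.

Let $U_b=\begin{bmatrix}1&b\\0&1\end{bmatrix}$, so that $\|U_b^{\pm1}\|\le1+|b|$. The numbers $b_1=M_{21}/M_{11}$ and $b_2=M_{12}/M_{11}$ lie in $[-\beta,\beta]$, and $M=U_{b_1}^\top\operatorname{diag}(M_{11},D)\,U_{b_2}$. The matrix $W_k=U_{b_2-b_1}/(1+2\beta)$ has norm at most one, and
$$W_k^\top M=\frac{U_{b_2}^\top\operatorname{diag}(M_{11},D)\,U_{b_2}}{1+2\beta}\succeq c_-\,\mathrm{Id}.$$
Assembling the $W_k$ gives (H2) with $\lambda=1/(1+2\beta)$ and $\xi=c_--\mathcal C(\Delta)$.

*Part (b).* In this part, constants depend only on $g,\Theta,h,\tau_0$. For every $t$,
$$\tau\sum_s(1+|u_s-t|)^{-q}\le2\tau_0+\frac2{q-1}.$$
Hence $c_+$, $K_k$ and $|\partial_\theta K_k|$ are bounded above. Each $u_s$ is at distance at least $|t_k-t_l|/2$ from one of $t_k,t_l$. Thus $\mu(\delta)=O(\delta^{-q})$ and $\mathcal C(\Delta)=O(\Delta^{-q})$.

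For the lower bounds, set
$$\pi_s=\tau g(\theta,u_s-t_k)\,g(\theta',u_s-t_k),\qquad \ell_s=\ell(\theta,u_s-t_k),\qquad \ell'_s=\ell(\theta',u_s-t_k).$$
The Cauchy–Binet identity, used as in the theory of total positivity [10], gives
$$K_k^2\,\partial_\theta\partial_{\theta'}\log K_k=\sum_{s<j}\pi_s\pi_j(\ell_s-\ell_j)(\ell'_s-\ell'_j). \tag{11}$$
Every term is nonnegative, because both scores increase with the distance to $t_k$.

As $T\ge6\tau_0$, each of the ranges $|u_s-t_k|\in[0,\tau_0]$ and $|u_s-t_k|\in[2\tau_0,3\tau_0]$ contains at least $\lfloor\tau_0/\tau\rfloor\ge\tau_0/(2\tau)$ samples. Each range therefore has total $\pi$-weight at least
$$m_0=\tfrac{\tau_0}2\min_{\Theta\times[0,3\tau_0]}g^2>0 .$$
It follows that $K_k\ge m_0$, and that (11) is at least
$$m_0^2\min_{\theta\in\Theta}\big(\ell(\theta,2\tau_0)-\ell(\theta,\tau_0)\big)^2>0 .$$
So $c$ is bounded below and $\beta$ is bounded above, giving $c_-\ge2\xi_0$ for a constant $\xi_0>0$. Choose $\Delta_0$ so that $\mathcal C(\Delta)\le\xi_0$ for $\Delta\ge\Delta_0$, and let $\gamma_0$ be a constant bounding $2(c_++\xi_0)$. The proof of (a) then gives (H1) and (H2) with constants $(\xi_0,\gamma_0)$.

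*Part (c).* Let $A^\circ=A(\theta^\circ)$. Applying the argument for (6) to each block shows that $\|A-A^\circ\|\le\sigma/3$ and $\|B-A^\circ\|\le\sigma/3$ on the stated box. Since $\sigma\|z\|\le\|A^\circ z\|$,
$$\langle Az,Bz\rangle\ge\big(1-\tfrac23-\tfrac19\big)\|A^\circ z\|^2\ge\tfrac29\sigma^2\|z\|^2 .$$
This is (H2) with $W=\mathrm{Id}$. ∎

## IV. Application to Lorentz PSFs

By scaling, we take $h=1$. The Fourier transform of $g(\theta,\cdot)$ is $e^{-\theta|\omega|}$, and therefore
$$\int_{\mathbb R}\partial_ag(\theta,u-t)\,\partial_bg(\theta',u-t')\,du=\partial_{a+b}g(\theta+\theta',t-t'). \tag{12}$$
The derivatives are
$$\pi\,\partial_1g(\theta,t)=\frac{t^2-\theta^2}{(\theta^2+t^2)^2},\qquad\pi\,\partial_2g(\theta,t)=\frac{2\theta(\theta^2-3t^2)}{(\theta^2+t^2)^3}. \tag{13}$$

### A. Proof of Theorem 2

We check (H2) with $W=\mathrm{Id}$. For $z=(v,y)\in\mathbb R^{2L}$, define
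$$f_A(u)=\sum_k\Big[v_k\,g(\bar\theta_k,u-t_k)+y_k\,\partial_1g(\bar\theta_k,u-t_k)\Big],$$
$$f_B(u)=\sum_k\Big[v_k\,g(\bar\theta'_k,u-t_k)+y_k\int_0^1\partial_1g(\bar\theta'_k+r\bar\delta_k,u-t_k)\,dr\Big].$$
Then $\langle Az,Bz\rangle=\tau\sum_{s=1}^Nf_A(u_s)f_B(u_s)$. We first bound $\pi\int f_Af_B$ from below, and then control the effects of sampling and truncation.

*Diagonal terms.* Consider a spike with parameters $\theta,\theta'\in(0,1]$. Put
$$S=\theta+\theta',\qquad m=1+2\theta/S\in(1,3),\qquad\tilde y=y_k/(2\theta).$$
By (12), its contribution to $\pi\int f_Af_B$ is $(v_k^2-mv_k\tilde y+m\tilde y^2)/S$.

We have $S\le2$, and $S\le2/(m-1)\le4-m$ when $m\ge2$. The quadratic form
$$v_k^2-mv_k\tilde y+m\tilde y^2-S\big(v_k^2/6+\tilde y^2/4\big)$$
is affine in $(m,S)$ and nonincreasing in $S$. It is therefore nonnegative on this region if it is nonnegative at $(m,S)=(1,2)$, $(2,2)$ and $(3,1)$. At these points the coefficient of $v_k^2$ is positive, and the discriminants are $-1/3$, $0$ and $-1/6$. As $|\tilde y|\ge|y_k|/2$, the contribution is at least $v_k^2/6+y_k^2/16$.

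*Cross terms.* For $0<S\le2$, (13) gives
$$\pi g(S,t)\le\frac2{t^2},\qquad\pi|\partial_1g(S,t)|\le\frac1{t^2},\qquad\pi|\partial_2g(S,t)|\le\frac{12}{t^4}.$$
Let $\epsilon_1=2\zeta(2)/8^2<0.05141$ and $\epsilon_2=24\zeta(4)/8^4<0.0064$. By the Schur test, the cross terms total at most
$$2\epsilon_1\|v\|^2+2\epsilon_1\|v\|\|y\|+\epsilon_2\|y\|^2 \tag{14}$$
in absolute value. Now $\frac16-2\epsilon_1-0.008>0.0558$ and $\frac1{16}-\epsilon_2-0.008>0.0481$. Since $0.0558\times0.0481>\epsilon_1^2$,
$$\pi\int f_Af_B\ge0.008\,\|z\|^2. \tag{15}$$

*Sampling.* Let $\tilde f_A,\tilde f_B$ be obtained by lowering every width in $f_A,f_B$ by $1/(2R)$. The new widths are at least $1/(2R)$. By (12), each diagonal block of the quadratic forms $\pi\|\tilde f_A\|_{L^2}^2$ and $\pi\|\tilde f_B\|_{L^2}^2$ has trace at most $R+2R^3$. Their cross terms obey (14). Both forms are thus at most $4R^3\|z\|^2$.

The transforms of $f_A,f_B$ are those of $\tilde f_A,\tilde f_B$ multiplied by $e^{-|\omega|/(2R)}$. The convolution theorem, the inequality $|\omega'|+|\omega-\omega'|\ge|\omega|$ and Cauchy–Schwarz give
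$$\pi\big|\widehat{f_Af_B}(\omega)\big|\le4R^3e^{-|\omega|/(2R)}\|z\|^2 .$$
Extend the grid $u_s$ to all $s\in\mathbb Z$. By Poisson summation and $1/(R\tau)\ge3+\log R$,
$$\pi\Big|\tau\sum_{s\in\mathbb Z}(f_Af_B)(u_s)-\int f_Af_B\Big|\le\frac{8R^3}{e^{3\pi}R^\pi-1}\|z\|^2\le0.001\,\|z\|^2. \tag{16}$$

*Truncation.* For $\theta\le1$, both $\pi g(\theta,t)$ and $\pi|\partial_1g(\theta,t)|$ are at most $t^{-2}$. By Cauchy–Schwarz,
$$\pi|f_Af_B|(u)\le\frac2\pi\|z\|^2\sum_k(u-t_k)^{-4}.$$
The $j$-th spike from either endpoint of $I$ is at distance at least $8j$ from that endpoint. Comparing sums with integrals,
$$\pi\tau\sum_{u_s\notin I}|f_Af_B|(u_s)\le\frac{4\zeta(3)}{3\pi\,8^3}\|z\|^2\le0.001\,\|z\|^2. \tag{17}$$
Combining (15)–(17) gives $\langle Az,Bz\rangle\ge(0.006/\pi)\|z\|^2\ge\|z\|^2/600$, which is (H2).

*Upper bounds.* Take $\theta'=\theta$ and $y=0$. Then (12), (14) and (16) give $\pi\|G_0\|^2\le R/2+2\epsilon_1+0.001$, so $\|G_0\|^2\le R/5$. By (13), $|\partial_1g|\le Rg$ and $|\partial_2g|\le2R^2g$ pointwise. Since $G_0$ has positive entries, $\|G_a\|^2\le4R^5/5$ for $a\le2$. This is (H1) with $\gamma=2R^5$, and Lemma 4 concludes. ∎

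### B. Proof of Proposition 3

As $\tau\to0$ and $T\to\infty$, the sampled inner products converge to (12), uniformly on $\Theta^2$. It therefore suffices to check the strict inequalities below in this limit.

*Part (a).* Let $\theta^\star=(1,1/3)$ and $H(\theta)=G_0(\theta)^\top G_0(\theta^\star)$. The Gram matrix $H(\theta^\star)$ has positive determinant. At $\theta=(1/3,1)$,
$$\pi^2\det H=\frac9{16}-\frac{2/3}{4/9+\Delta^2}\cdot\frac2{4+\Delta^2}\le\frac9{16}-\frac{108}{185}<0 .$$
So $H(\theta)$ is singular at some $\theta$ between these two points. Let $\eta^\star$ be a nonzero vector in its kernel. Both entries of $\eta^\star$ are nonzero, because $H(\theta)$ has positive entries. At $(\theta,0)$ we have $\nabla_\theta\mathcal L=0$ and $\nabla_\eta\mathcal L=-H(\theta)\eta^\star=0$, while $\mathcal L=\|x\|^2/2>0$.

*Part (b).* Let $\theta^\star=(1/2,3/4)$. Let $\mathcal U$ be the closed $\ell_\infty$-ball of radius $1/10$ centered at the swapped point $\theta=(3/4,1/2)$, $\eta=(1,1)$.

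For $\Delta=0$, the center is the only zero of the loss in $\mathcal U$, by linear independence of the functions $e^{-\theta|\omega|}$. The loss at the center is thus strictly below its minimum on $\partial\mathcal U$. By continuity, this persists for $\Delta\le c_0$, so the interior of $\mathcal U$ contains a local minimizer.

For $\Delta>0$, the residual is a rational function with a pole at $\mathrm i/2$, which no point of $\mathcal U$ cancels. Hence the loss is positive on $\mathcal U$.

*Part (c).* At $\theta=\theta^\star$ and $\eta=(1,0)$, we have $\partial^2\mathcal L/\partial\theta_2^2=0$. This settles the claim for $\mathcal L$.

For $F$, let $\psi(\theta_1,\epsilon)$ be the second entry of the least-squares amplitude vector $G_0(\theta_1,\theta_2^\star)^\dagger x$. Then $\psi(\theta_1^\star,0)=0$. Differentiating $G_0^\dagger G_0=\mathrm{Id}$ gives, with all vectors evaluated at $\theta^\star$,
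$$-\frac{\partial\psi}{\partial\theta_1}(\theta_1^\star,0)=\frac{\|\mathbf g_1\|^2\langle\mathbf g_2,\partial_1\mathbf g_1\rangle-\langle\mathbf g_1,\mathbf g_2\rangle\langle\mathbf g_1,\partial_1\mathbf g_1\rangle}{\det(G_0^\top G_0)} .$$
This is positive, since (12), (13) and $\Delta>\theta_1^\star+\theta_2^\star$ imply $\langle\mathbf g_2,\partial_1\mathbf g_1\rangle>0>\langle\mathbf g_1,\partial_1\mathbf g_1\rangle$.

By the implicit function theorem, $\psi(\theta_1,\epsilon)=0$ for some $\theta_1=\theta_1^\star+O(\epsilon)$. There, $F(\theta_1,\theta_2^\star)$ equals the loss of the best fit using the first spike alone. That loss bounds $F(\theta_1,\theta_2)$ from above for every $\theta_2$. Hence $\theta_2^\star$ maximizes $F(\theta_1,\cdot)$, and $\partial^2F/\partial\theta_2^2\le0$ at $(\theta_1,\theta_2^\star)$. ∎

## V. Conclusion

For separated supports, the least-squares loss of PSF unmixing has no spurious stationary point, even when its region of strong convexity is arbitrarily small. An interval containing the shape parameters replaces the accurate initialization required by earlier guarantees.

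Three questions remain open. The critical value of $\Delta/h$ for Lorentz PSFs is only located between $1/3$ and $8$. The step size and rate in (G3), though independent of the amplitudes and the problem size, are conservative in $\kappa$. Finally, PSFs with several shape parameters, such as Voigt profiles, require a substitute for the monotone score condition.
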